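\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bX}{\bar{\mathbf{X}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The critical smoothness of kinks in the maximum principle for scalar uniformly elliptic systems with multi-time costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Yang's maximum principle for costs depending on the state at several times requires a differentiable cost. We determine how far it extends to costs with kinks, when the state is scalar and its controlled volatility lies in $[\kappa,1]$, $0<\kappa<1$. Let $D\in(0,1)$ be the infimum of the Hausdorff dimensions of the sets that such a state can charge at one time. Put $k_n=(n-1)(1-D)/D$ and let $k\geq1$. If $k>k_n$, the joint law of the states at $n$ times charges no $C^k$ hypersurface, and the principle (for smooth coefficients and a compact convex control set) holds unchanged for costs with such kinks. If $k<k_n$, a control places these states on a $C^k$ hypersurface with probability as close to one as desired. This gives a problem, with one further observation time, having optimal controls at which the Gaussian smoothing of the cost violates the principle by an amount that does not tend to zero. The case $k=k_n$ is left open.

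\section{Introduction}

Consider an option whose strike is reset from earlier observations of an asset $X(\cdot)$, so that it pays
$$
\big(X(t_N)-\vartheta(X(t_1),\cdots,X(t_{N-1}))\big)^+ .
$$
Suppose that the volatility is only known to lie between two positive constants. The extreme prices are then values of control problems of the form
\begin{equation}\label{state}
dX(t)=b(X(t),u(t))dt+\sigma(X(t),u(t))dW(t),\qquad X(0)=x_0\in\R,
\end{equation}
\begin{equation}\label{cost}
J(u(\cdot))=E\Big[\int_0^Tf(X(t),u(t))dt+\Psi(X(t_1),\cdots,X(t_N))\Big].
\end{equation}
Here $\Psi$ is not differentiable: it has a kink along a hypersurface.

Yang \cite{Yang} proved a maximum principle for (\ref{cost}) with differentiable $\Psi$, in which the adjoint process jumps at each $t_i$. See \cite{HMP} for a recent principle of this kind for McKean--Vlasov systems. For Lipschitz costs, Section 6 of \cite{Yang} proposes to apply the principle to a Gaussian smoothing $\Psi^\varepsilon$. One may expect that under uniform ellipticity the kink is almost surely missed, so that smoothing is harmless and even unnecessary.

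At one time this is true. The law of $X(t)$ may be singular, as Fabes and Kenig \cite{FK} showed, and it may give small intervals anomalously large mass \cite{GPZ,AZ}. But it has no atoms, by Martini \cite{M}. Hu, Wang and Zheng \cite[Theorem 3.14]{HWZ} proved that a nondegenerate multidimensional It\^o process, at a single time, does not charge a regular level set of a function with bounded Lipschitz first and second derivatives. These are the closest results that we know, and they do not treat hypersurfaces which couple several times.

We show that with several times the expectation can be false, and we locate the point where it fails. Normalize the volatility to lie in $[\kappa,1]$, let $D$ be the dimension defined in (\ref{D}), and set
$$
k_n=(n-1)\,\frac{1-D}{D}.
$$
Let $k\geq1$. For $k>k_n$, no control makes the states at $n$ times charge a $C^k$ hypersurface (Theorem \ref{null}), and Yang's principle holds for costs with such kinks (Theorem \ref{mp}). For $k<k_n$, the first state can be made, with probability close to one, an exact $C^k$ function of the $n-1$ later increments (Theorem \ref{hit}). In a problem with $n+1$ observation times, the principle then fails at some optimal controls, both in the limit of smoothing and for any fixed choice of subgradients (Theorem \ref{fail}).

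Thus $C^\infty$ kinks are always harmless, but for every $\kappa<1$ the smoothness that is needed grows linearly with $n$. Even for $n=2$, no finite smoothness suffices for all $\kappa$.

The number $k_n$ compares two amounts of information. Specifying the first state to accuracy $\ell^k$ takes about $kD\log(1/\ell)$ units. Each later increment, read to accuracy $\ell$, can be made to carry about $(1-D)\log(1/\ell)$ units. The construction combines Shannon's idea of random coding, in a form close to the embedding arguments of \cite{HK,BGS}, with Whitney's way of producing many critical values \cite{Wh}. The converse uses Yomdin's quantitative Sard lemma \cite{Yo}.

Section 2 sets up the problem and gives two examples. Section 3 collects facts about the state at one time. Section 4 treats $k>k_n$. Sections 5 and 6 treat $k<k_n$.

\section{The optimal control problem}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\F_t\}$. Fix $\kappa\in(0,1)$ and $0=t_0<t_1<\cdots<t_N=T$. Let $U$ be a compact convex subset of a Euclidean space. We minimize (\ref{cost}) subject to (\ref{state}) over the set $\mathcal U[0,T]$ of progressively measurable $U$-valued processes.

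\begin{assumption}\label{a1}
The functions $b,\sigma,f$ are bounded and continuously differentiable in $(x,u)$ with bounded derivatives, and $\kappa\leq\sigma\leq1$.
\end{assumption}

\begin{assumption}\label{a2}
There is $C$ such that $|\Psi(x)-\Psi(y)|\leq C(1+|x|+|y|)|x-y|$ on $\R^N$.
\end{assumption}

For real $k\geq1$, a function is $C^k$ if it has $\lfloor k\rfloor$ continuous derivatives and, when $k\notin\Z$, the highest ones are locally H\"older of order $k-\lfloor k\rfloor$. A $C^k$ hypersurface $\Sigma\subset\R^n$ is a set which, near each of its points, is the zero set of a $C^k$ function with nonvanishing gradient. We say that $\Psi$ is of \emph{type $(n,k)$} if it satisfies Assumption \ref{a2} and is differentiable outside countably many sets of the form
$$
\{x\in\R^N:(x_{i_1},\cdots,x_{i_n})\in\Sigma\},\qquad i_1<\cdots<i_n,
$$
where $\Sigma$ is a $C^k$ hypersurface.

Let $\A$ be the set of progressively measurable processes with values in $[\kappa,1]$, and write $M^a(t)=\int_0^ta\,dW$. Define
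\begin{equation}\label{D}
D=\inf\big\{\dim_{\rm H}A:\ A\subset\R\text{ Borel},\ P(M^a(1)\in A)>0\text{ for some }a\in\A\big\}.
\end{equation}
This number depends only on $\kappa$, and $0<D<1$ by Lemma \ref{range}. As above, $k_n=(n-1)(1-D)/D$.

Let $(\bar u,\bar X)$ be an optimal pair, $\bX=(\bar X(t_1),\cdots,\bar X(t_N))$, and $H=bp+\sigma q-f$. For a square integrable random vector $\zeta\in\R^N$, consider the adjoint equations
\begin{equation}\label{adj}
\begin{array}{l}
-dp(t)=(b_xp(t)+\sigma_xq(t)-f_x)dt-q(t)dW(t),\quad t\in(t_{i-1},t_i),\\[2pt]
p(t_i)=p(t_i^+)-E[\zeta_i|\F_{t_i}],\quad i=1,\cdots,N,\qquad p(T^+)=0,
\end{array}
\end{equation}
with coefficients evaluated along the pair. Define the \emph{defect}
$$
\mathcal R(\zeta)=E\int_0^T\max_{v\in U}H_u(\bar X(t),\bar u(t),p(t),q(t))\cdot(v-\bar u(t))\,dt\ \geq0 .
$$
The conclusion of \cite[Theorem 3.1]{Yang} is $\mathcal R(\nabla\Psi(\bX))=0$. The smoothed cost is $\Psi^\varepsilon(x)=E\Psi(x+\varepsilon\xi)$, where $\xi$ is standard Gaussian in $\R^N$.

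The first example below illustrates the positive result. The second is the system used for the negative one.

\begin{example}\rm
Let $\Psi=\max(g_1,\cdots,g_m)$, where the $g_i$ are $C^k$ with gradients of linear growth. It is differentiable wherever the active gradients agree. Every other point lies on a hypersurface $\{g_i=g_j,\ \nabla g_i\neq\nabla g_j\}$. So $\Psi$ is of type $(N,k)$.
\end{example}

\begin{example}\label{ex}\rm
Let $n\geq2$, $N=n+1$, $t_i=i$, $f=0$, and
$$
dX(t)=u_1(t)dt+u_2(t)dW(t),\qquad X(0)=0,\qquad U=[-1,1]\times[\kappa,1].
$$
Given $\theta\in C^k(\R^{n-1})$ with bounded gradient, put
$$
g(x)=x_1-\theta(x_2-x_1,\cdots,x_n-x_{n-1}),\qquad z(x)=x_{n+1}-x_n,\qquad \Psi=|g|-gz .
$$
Since $\sum_i\partial_ig=1$, the cost $\Psi$ is of type $(n,k)$. Every control satisfies $|E[X(n+1)-X(n)|\F_n]|\leq1$, and hence $J\geq0$.

Given $a\in\A$, let $\bar u^\pm=(0,a)$ on $[0,n]$ and $\bar u^\pm=(\lambda^\pm,1)$ on $(n,n+1]$. Here, with $g$ evaluated at the first $n$ states, $\lambda^\pm=\sgn g$ if $g\neq0$ and $\lambda^\pm=\pm1$ if $g=0$. Both controls have cost zero, so both are optimal.

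On $(0,1)$ we have $p(t)=-E[\sum_i\zeta_i|\F_t]$, $H_{u_1}=p$ and $\bar u^\pm_1=0$. Therefore, for both controls,
\begin{equation}\label{exR}
\mathcal R(\zeta)\geq E\int_0^1|p(t)|dt\geq\Big|E\sum_{i=1}^{n+1}\zeta_i\Big| .
\end{equation}
\end{example}

\section{The state at one time}

In this section we show that the dimension $D$ is nearly attained at all small scales simultaneously. The method is that of local entropy averages, cf.\ \cite{HS}. The letter $C$ denotes constants that may change from line to line.

A \emph{$\kappa$-martingale} is a continuous martingale $M$, in its own filtration on any probability space, with $M(0)$ deterministic and $\kappa^2dt\leq d\langle M\rangle\leq dt$. This class of laws is stable under translation, Brownian scaling, and regular conditioning at a deterministic time. For Lipschitz $\varphi$,
\begin{equation}\label{weak}
E\varphi(M(1))\leq\sup_{a\in\A}E\varphi(M(0)+M^a(1)).
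\end{equation}
Indeed, write $M$ as a Brownian integral and approximate its integrand in $L^2$ by adapted step processes with finitely many values in $[\kappa,1]$. For a fixed partition and a fixed finite set of values, backward induction gives a maximizing Markov feedback, which defines an element of $\A$.

Let $\Ent$ denote Shannon entropy and put $\rho(x)=(1+|x|)^{-2}$. Gibbs' inequality says that $\Ent(Z)\leq-E\log\pi(Z)$ for every integer-valued $Z$ and every subprobability $\pi$ on $\Z$. Applied to $Z-Z'$ with $\pi=\rho/3$, it gives
\begin{equation}\label{ent}
\Ent(Z)\leq\Ent(Z')+\log3+2\log(1+E|Z-Z'|)
\end{equation}
for integer-valued $Z,Z'$. Set
$$
e(\ell)=\inf_{a\in\A}\Ent\big(\lfloor M^a(1)/\ell\rfloor\big),\qquad h=\liminf_{\ell\to0}\frac{e(\ell)}{\log(1/\ell)} .
$$
By (\ref{ent}) with $Z'=0$, $h$ is finite.

\begin{lemma}\label{couple}
Let $a\in\A$ and $\tau>0$, and let $z$ be $\F_t$-measurable. There is $\tilde a\in\A$ such that
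$$
P\Big(\int_t^{t+\tau}\tilde a\,dW\neq z+\int_t^{t+\tau}a\,dW\ \Big|\ \F_t\Big)\leq\frac{2|z|}{(1-\kappa)\sqrt\tau}.
$$
\end{lemma}

\noindent\textbf{Proof}: Let $c=(1-\kappa)/2$. Put $\chi=c$ where $a\leq(1+\kappa)/2$ and $\chi=-c$ elsewhere, so that $a+\chi\in\A$. The process $\int_t^{\cdot}\chi\,dW$ is $c$ times a Brownian motion independent of $\F_t$. Use $a+\chi$ until this process hits $z$, and $a$ afterwards. The bound follows from the reflection principle. \hfill$\Box$

\begin{lemma}\label{lower}
Let $0\leq s<h$ and $t>0$. There is $C$ such that
$$
P(M(t)\in A)\leq C(\log r)^{-2}
$$
for every $\kappa$-martingale $M$, every $r\in(0,1/2]$, and every union $A$ of at most $r^{-s}$ intervals of length $r$.
\end{lemma}

\noindent\textbf{Proof}: For a finite nonempty $S\subset\R$, let $F_r(x)=\sum_{y\in S}\rho((x-y)/r)$. The function $\log F_r$ is $(2/r)$-Lipschitz. We first show that for $0<\ell<1$ and $M(0)=x$, the variable $Z=\log F_\ell(M(1-\ell^2))-\log F_1(x)$ satisfies
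\begin{equation}\label{step}
EZ\leq-e(\ell)+C_0,\qquad EZ^4\leq C_\ell,
\end{equation}
where $C_0$ is absolute and $C_\ell$ depends only on $\ell$.

From $\rho(x+y)\geq\rho(x)\rho(y)$ and $\ell^2\rho(z)\leq\rho(z/\ell)\leq\rho(z)$ we get
$$
|Z|\leq2\log(1/\ell)+2\log(1+|M(1-\ell^2)-x|),
$$
which gives the second bound. For the first, we use
$$
\sum_{j\in\Z}\rho(z/\ell+j)\rho(j\ell)\leq C_1\rho(z),\qquad z\in\R,
$$
with $C_1$ absolute. To check this, note that $\sum_j\rho(z/\ell+j)\leq C$. This settles the case $|z|\leq1$. It also settles the terms with $|j\ell|\geq|z|/2$, for which $\rho(j\ell)\leq4\rho(z)$. In the remaining terms $\rho(z/\ell+j)\leq16\ell^2\rho(z)$, while $\sum_j\rho(j\ell)\leq3/\ell$.

It follows that $\pi(j)=F_\ell(x+j\ell)\rho(j\ell)/(C_1F_1(x))$ is a subprobability. Gibbs' inequality for $\lfloor M^a(1)/\ell\rfloor$, together with $E|M^a(1)|\leq1$ and the Lipschitz bound, gives
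$$
E\log F_\ell(x+M^a(1))\leq\log F_1(x)-e(\ell)+C,\qquad a\in\A .
$$
By (\ref{weak}) the same holds with $M(1)$ in place of $x+M^a(1)$. Replacing $M(1)$ by $M(1-\ell^2)$ costs at most $2$. This proves (\ref{step}).

Since $s<h$, we can fix $\ell$ with $e(\ell)-C_0\geq s\log(1/\ell)+3$. After scaling to $t=1$, and for small $r$, the set $A$ lies within distance $\ell^m$ of a set $S$ with $\#S\leq C\ell^{-sm}$, where the integer $m$ is comparable to $\log(1/r)$. Put $V_j=\log F_{\ell^j}(M(1-\ell^{2j}))$. After conditioning and scaling, (\ref{step}) applies to each increment $V_{j+1}-V_j$. As $V_0\leq\log\#S$, we obtain
$$
V_m\leq C-3m+Q_m,
$$
where $Q$ is a martingale, and $EQ_m^4\leq Cm^2$ by Burkholder's inequality.

On $\{M(1)\in A\}$ we have $V_m\geq-2\log(2+\xi)$, where $\xi=\ell^{-m}|M(1)-M(1-\ell^{2m})|$ and $E\xi^2\leq1$. For large $m$ this forces $Q_m\geq m$ or $2\log(2+\xi)\geq m$. Both events have probability $O(m^{-2})$. \hfill$\Box$

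\medskip
Let $I_r(x)$ be the cell $[jr,(j+1)r)$, $j\in\Z$, that contains $x$, and let $\mu$ be the law of $M(t)$. At most $r^{-s}$ cells have mass greater than $r^s$. So for $s<h$, uniformly in $M$,
\begin{equation}\label{heavy}
\mu\{x:\mu(I_r(x))>r^s\}\leq C(\log r)^{-2}.
\end{equation}

\begin{lemma}\label{regular}
We have $D=h$. For every $\eta\in(0,1)$ there are $a\in\A$, a compact set $K$ with $P(M^a(1)\in K)\geq1-\eta$, and a constant $C$ with the following property. For $0<r\leq\min(R,1)$, the part of $K$ in any interval of length $R$ is covered by at most
\begin{equation}\label{cover}
CR^Dr^{-D-\eta}
\end{equation}
intervals of length $r$.
\end{lemma}

\noindent\textbf{Proof}: Let $\mu$ be the law of any $M^a(1)$, and let $s<h$. By (\ref{heavy}) and the Borel--Cantelli lemma, $\mu$-almost every $x$ satisfies $\mu(I_{2^{-j}}(x))\leq2^{-js}$ for large $j$. The mass distribution principle gives $D\geq h$.

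Now let $h<s'<s$. Take an integer $L\geq1$ and $\ell\leq1/2$, both to be fixed below, and put $\lambda=\ell/L$. Choose $a^0$ attaining $e(\ell)$ within $1$. Let $\pi_0$ be the law of $\lfloor M^{a^0}(1-\ell^2)/\lambda\rfloor$. By (\ref{ent}) with $Z'=L\lfloor M^{a^0}(1)/\ell\rfloor$, its entropy is at most $e(\ell)+C_L$. Define the subprobability
$$
\pi(i)=\tfrac12\pi_0(i)+\tfrac16\lambda\rho(\lambda i).
$$

Put $\tau_j=1-\ell^{2j}$ and $Y_0=0$. We construct $X=M^a$ successively on $[\tau_j,\tau_{j+1}]$, together with $\F_{\tau_j}$-measurable $Y_j$ satisfying $0\leq X(\tau_j)-Y_j<\ell^j/L$. Let $\xi_j$ be the copy of $M^{a^0}(1-\ell^2)$ built from the rescaled increments of $W$ after $\tau_j$. It is independent of $\F_{\tau_j}$. By Lemma \ref{couple} we can arrange that
$$
X(\tau_{j+1})=Y_j+\ell^j\xi_j
$$
except with conditional probability at most $C/L$. In every case set
$$
\Delta_j=\Big\lfloor\frac{X(\tau_{j+1})-Y_j}{\lambda\ell^j}\Big\rfloor,\qquad Y_{j+1}=Y_j+\lambda\ell^j\Delta_j,\qquad w_j=-\log\pi(\Delta_j).
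$$

We always have $0\leq w_j\leq\log(6/\lambda)+2\log(1+|\lambda\Delta_j|)$, and $E[|\lambda\Delta_j|^2|\F_{\tau_j}]\leq C$. When the coupling succeeds, $w_j\leq\log2-\log\pi_0(\lfloor\xi_j/\lambda\rfloor)$. Hence the $w_j$ have bounded second moments, and
$$
E[w_j|\F_{\tau_j}]\leq e(\ell)+C_L+\frac CL\log(1/\ell).
$$
Choose first $L$, and then $\ell$ along a sequence realizing $h$, so that the right side is less than $s'\log(1/\ell)$.

By the strong law for martingales, almost surely $\prod_{j<m}\pi(\Delta_j)\geq\ell^{s'm}$ for large $m$. At most $\ell^{-s'm}$ words $(\Delta_0,\cdots,\Delta_{m-1})$ satisfy this inequality, and each word determines $Y_m$. Also $|X(1)-Y_m|\leq m\ell^m$ for large $m$, by Chebyshev's inequality and the Borel--Cantelli lemma. So there are deterministic sets $A_m$, each a union of at most $C\ell^{-sm}$ intervals of length $\ell^m$, such that almost surely $X(1)\in A_m$ for all large $m$. This gives $D\leq s$, and so $D=h$.

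Finally take $s=D+\eta/4$, and let $\mu$ be the law of this $X(1)$. Each set $\bigcap_{m\geq m_0}A_m$ meets at most $C2^{js}$ dyadic cells of length $2^{-j}$. Those of mass less than $2^{-j(D+\eta/2)}$ have total mass at most $C2^{-j\eta/4}$, which is summable. Together with the first paragraph, this yields a compact $K$ with $\mu(K)\geq1-\eta$ and
$$
C^{-1}2^{-j(D+\eta/2)}\leq\mu(I_{2^{-j}}(x))\leq C2^{-j(D-\eta/2)},\qquad x\in K,\ j\geq0 .
$$
For $i\geq j$, a cell of length $2^{-j}$ therefore contains at most $C2^{-jD}2^{i(D+\eta)}$ cells of length $2^{-i}$ that meet $K$. This proves (\ref{cover}) for $R\leq1$. The case $R>1$ follows because $K$ is bounded. \hfill$\Box$

\medskip
About the value of $D$ we need only the following rough information.

\begin{lemma}\label{range}
We have $\kappa^2\leq D<1$, and $D\to0$ as $\kappa\to0$.
\end{lemma}

\noindent\textbf{Proof}: The lower bound uses the barrier of \cite{HWZ}. With $\tau=1+r^2-t$, the function $w=\tau^{-\kappa^2/2}e^{-(x-y)^2/(2\tau)}$ satisfies $w_t+\frac12a^2w_{xx}\leq0$ for $a\in[\kappa,1]$. Hence $P(|M^a(1)-y|\leq r)\leq e^{1/2}r^{\kappa^2}$, and $D\geq\kappa^2$.

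To prove $D<1$, take an integer $L\geq3$ and put $\tau_j=1-L^{-2j}$, $j\geq1$. Define $X=M^a$ by using $a=\kappa$ on $[\tau_j,\tau_j+\frac12L^{-2j}]$ if $\cos(2\pi L^jX(\tau_j))>0$, and $a=1$ in all other cases. Just before $\tau_j$ the volatility equals $1$ for a time at least $L^{-2j}(L^2/2-1)$. So as $L\to\infty$, the law of $L^jX(\tau_j)$ modulo $1$ tends to the uniform law, uniformly in $j$. The increment over $[\tau_j,\tau_{j+1}]$ is conditionally Gaussian, and $L^jE|X(1)-X(\tau_{j+1})|\leq1/L$. Thus, uniformly in $j$,
$$
E\cos(2\pi L^jX(1))\longrightarrow c_0=\pi^{-1}e^{-\pi^2}\big(e^{-\pi^2\kappa^2}-e^{-\pi^2}\big)>0 .
$$
For a fixed large $L$, each digit $d_j=\lfloor L^{j+1}X(1)\rfloor\bmod L$ then satisfies $E\cos(2\pi d_j/L)\geq c_0/2$. By compactness $\Ent(d_j)\leq\log L-c$, with $c>0$ independent of $j$. Hence $e(L^{-m})\leq C+m(\log L-c)$, and $h<1$.

For the last claim we use a fast--slow strategy in the spirit of \cite{GPZ}. Put $\tau_j=1-4^{-j}$, $j\geq0$. On $[\tau_j,\tau_{j+1}]$ use $a=1$ until $X$ hits $2^{-j}\Z$, and $a=\kappa$ afterwards. Let $Y_j$ be a nearest point of $2^{-j}\Z$ to $X(\tau_j)$, and put $v_j=2^jE|X(\tau_j)-Y_j|$, so that $v_0=0$. A Brownian motion at distance $v$ from $\Z$ hits $\Z$ in mean time at most $v$. It therefore misses $\Z$ during time $3/4$ with probability at most $4v/3$. This gives $v_{j+1}\leq2\kappa+\frac23v_j$, and so $v_j\leq6\kappa$.

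Before the hit, $X-Y_j$ keeps its sign, so $2^jE|X(\tau_{j+1})-Y_j|\leq v_j+\kappa$. The integer $2^{j+1}(Y_{j+1}-Y_j)$ thus has mean absolute value at most $20\kappa$. Gibbs' inequality with the weights $\frac{1-\kappa}{1+\kappa}\kappa^{|i|}$ bounds its entropy by $\omega(\kappa)=\log\frac{1+\kappa}{1-\kappa}+20\kappa\log\frac1\kappa$. By (\ref{ent}), $e(2^{-m})\leq C+m\,\omega(\kappa)$, and $\omega(\kappa)\to0$ as $\kappa\to0$. \hfill$\Box$

\section{Necessary conditions for optimality}

Above the threshold, the maximum principle needs no modification.

\begin{theorem}\label{mp}
Let Assumption \ref{a1} hold, and let $\Psi$ be of type $(n,k)$ with $k\geq1$ and $k>k_n$. For every optimal pair, $\Psi$ is almost surely differentiable at $\bX$, and
$$
\mathcal R(\nabla\Psi(\bX))=0,\qquad \lim_{\varepsilon\to0}\mathcal R(\nabla\Psi^\varepsilon(\bX))=0 .
$$
\end{theorem}

It rests on the following statement, which does not involve optimality.

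\begin{theorem}\label{null}
Let $k\geq1$, $k>k_n$ and $0<t_1<\cdots<t_n$. For every $\kappa$-martingale $M$ and every $C^k$ hypersurface $\Sigma\subset\R^n$,
$$
P\big((M(t_1),\cdots,M(t_n))\in\Sigma\big)=0 .
$$
\end{theorem}

We use the quantitative Sard lemma of Yomdin \cite{Yo}; see also \cite[Chapter 1]{YC}.

\begin{lemma}\label{yomdin}
Let $\Pi$ be a polynomial of degree at most $m$ on $\R^d$, let $B$ be a ball of radius $\ell$, and let $\gamma>0$. Then $\Pi(\{y\in B:|\nabla\Pi(y)|\leq\gamma\})$ is covered by $C(d,m)$ intervals of length $\gamma\ell$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{null}}: We use induction on $n$. For $n=1$ the set $\Sigma$ is countable, and $M(t_1)$ has no atoms by Lemma \ref{lower}, since $h=D>0$.

Let $n\geq2$ and $d=n-1$, and write points as $(x,y)\in\R\times\R^d$. We may assume that $\Sigma$ is the zero set, in an open set, of one $C^k$ function $g$ with $\nabla g\neq0$. For each $x$, the section of $\Sigma\cap\{\nabla_yg\neq0\}$ at $x$ is a $C^k$ hypersurface of $\R^d$. Since $k>k_{n-1}$, conditioning at $t_1$ and the induction hypothesis show that this part of $\Sigma$ has probability zero.

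By the implicit function theorem, the rest of $\Sigma$ is covered by countably many sets
$$
\Sigma_0=\{(\theta(y),y):y\in Q,\ \nabla\theta(y)=0\},
$$
where $Q$ is a closed cube and $\theta$ is $C^k$ near $Q$. For small $\ell$, cover $Q$ by $C\ell^{-d}$ grid cubes of side $\ell$. On each of them the Taylor polynomial $\Pi$ of degree $\lfloor k\rfloor$ satisfies $|\theta-\Pi|\leq C\ell^k$ and $|\nabla\theta-\nabla\Pi|\leq C\ell^{k-1}$. By Lemma \ref{yomdin}, the critical values of $\theta$ on that cube lie in at most $C$ cells of length $\ell^k$. So $\Sigma_0$ is covered by $C\ell^{-d}$ boxes $I_1\times\cdots\times I_n$, where $I_i$ is a cell of length $r_i$, with $r_1=\ell^k$ and $r_2=\cdots=r_n=\ell$.

The condition $k>k_n$ means $D(k+d)>d$. Choose $s<D$ with $s(k+d)>d$. Let $\mu_i$ be the conditional law of $M(t_i)$ given the past up to $t_{i-1}$, and set
$$
G_i=\{\mu_i(I_{r_i}(M(t_i)))\leq r_i^s\}.
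$$
By (\ref{heavy}), $P(G_i^c)\leq C(\log\ell)^{-2}$. For a fixed cell $I_i$, the event $G_i\cap\{M(t_i)\in I_i\}$ has conditional probability at most $r_i^s$ given the past up to $t_{i-1}$. Conditioning successively and summing over the boxes, we get
$$
P\big((M(t_1),\cdots,M(t_n))\in\Sigma_0\big)\leq C(\log\ell)^{-2}+C\ell^{s(k+d)-d}.
$$
The right side tends to zero with $\ell$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{mp}}: Since $b/\sigma$ is bounded, Girsanov's theorem makes $\bar X$ a $\kappa$-martingale under an equivalent measure. By Theorem \ref{null}, $\zeta=\nabla\Psi(\bX)$ exists almost surely. It is square integrable by Assumption \ref{a2}.

The rest follows the convex variation argument of \cite{B,Yang}. Let $u\in\mathcal U[0,T]$ and $v=u-\bar u$. Let $X^\delta$ be the state for $\bar u+\delta v$, with vector of observations $\mathbf X^\delta$. As $\delta\downarrow0$, $(X^\delta(t)-\bar X(t))/\delta$ converges in $L^2$, uniformly in $t$, to the solution of
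$$
dy=(b_xy+b_u\cdot v)dt+(\sigma_xy+\sigma_u\cdot v)dW,\qquad y(0)=0 .
$$
Thus $(\Psi(\mathbf X^\delta)-\Psi(\bX))/\delta\to\sum_i\zeta_iy(t_i)$ in probability. These quotients are dominated by $C(1+|\mathbf X^\delta|+|\bX|)|\mathbf X^\delta-\bX|/\delta$, which converges in $L^1$. So they converge in $L^1$ too. Optimality, followed by It\^o's formula for $py$ on each $(t_{i-1},t_i)$, gives
$$
0\leq E\Big[\sum_i\zeta_iy(t_i)+\int_0^T(f_xy+f_u\cdot v)dt\Big]=-E\int_0^TH_u\cdot v\,dt .
$$
Taking for $u$ a progressively measurable maximizer in the definition of $\mathcal R$, we get $\mathcal R(\zeta)=0$.

Finally, $\nabla\Psi^\varepsilon(x)=\varepsilon^{-1}E[\xi(\Psi(x+\varepsilon\xi)-\Psi(x))]$. For $\varepsilon\leq1$ this is bounded by $C(1+|x|)$, and it tends to $\nabla\Psi(x)$ at every point of differentiability. So $\nabla\Psi^\varepsilon(\bX)\to\zeta$ in $L^2$. The defect is continuous on $L^2$, by the standard estimate for the linear equations (\ref{adj}). \hfill$\Box$

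\section{Steering the states onto a hypersurface}

We now show that the threshold in Theorem \ref{null} cannot be lowered.

\begin{theorem}\label{hit}
Let $1\leq k<k_n$, $0<t_1<\cdots<t_n$ and $\beta\in(0,1)$. There are $a\in\A$ and $\theta\in C^k(\R^{n-1})$ with bounded gradient such that $X=M^a$ satisfies
\begin{equation}\label{graph}
P\Big(X(t_1)=\theta\big(X(t_2)-X(t_1),\cdots,X(t_n)-X(t_{n-1})\big)\Big)\geq\beta .
\end{equation}
\end{theorem}

Put $d=n-1$, which is at least $1$ because $k_1=0$. Choose $\alpha\in(0,1)$ with $k<1/\alpha<k_n$, and then $\nu>0$ so small that
$$
k':=\frac1{\alpha(1+\nu)}>k .
$$
The inequality $\alpha k_n>1$ says that $\gamma:=\alpha d(1-D)-D$ is positive. Let $\eta\in(0,\alpha)$ satisfy
\begin{equation}\label{eta}
4d\eta(1+\nu)<\nu\gamma .
\end{equation}
Let $a^*$ and $K$ be given by Lemma \ref{regular} for this $\eta$, and let $\mu$ be the law of $M^{a^*}(1)$.

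The next lemma encodes $x\in K$ as a small translation $\iota(x)$, in such a way that $x$ can be recovered from $\iota(x)+y$ without knowing $y\in K^d$.

\begin{lemma}\label{code}
There are a continuous map $\iota:K\to\R^d$ with $|\iota|\leq\eta$, a compact set $G\subset K\times K^d$ with $\mu^{\otimes n}(G)\geq1-(n+1)\eta$, and $c>0$ such that
\begin{equation}\label{sep}
|\iota(x)+y-\iota(x')-y'|\geq c|x-x'|^{1/k'}
\end{equation}
for all $(x,y)\in G$ and $(x',y')\in K\times K^d$.
\end{lemma}

\noindent\textbf{Proof}: On an auxiliary probability space, let $B:\R\to\R^d$ have independent coordinates, each a fixed positive multiple of a fractional Brownian motion of index $\alpha$. Take the multiple so small that $\max_K|B|\leq\eta$ has positive probability. Let $\Omega_L$ be the event that $B$ is $(\alpha-\eta)$-H\"older on $K$ with constant $L$. The union of these events over $L\in\mathbb N$ has probability one.

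Fix $(x,y)\in K\times K^d$. For $0<\delta\leq2\,\mathrm{diam}\,K$, put $K_\delta=\{x'\in K:\delta/2<|x-x'|\leq\delta\}$ and
$$
m(\delta)=\inf\big\{|B(x)+y-B(x')-y'|:\ x'\in K_\delta,\ y'\in K^d\big\},
$$
with $\inf\emptyset=\infty$. We claim that
\begin{equation}\label{shell}
P\big(\Omega_L\cap\{m(\delta)<r^\alpha\}\big)\leq C_L(r/\delta)^\gamma r^{-4d\eta},\qquad 0<r\leq\min(\delta,1).
\end{equation}

On $\Omega_L$, any pair $(x',y')$ witnessing $m(\delta)<r^\alpha$ has $|y-y'|\leq(L+1)\delta^{\alpha-\eta}$. By (\ref{cover}), $K_\delta$ contains an $r$-net with at most $C\delta^Dr^{-D-\eta}$ points. Likewise the set of possible $y'$ contains a $\sqrt d\,r^\alpha$-net with at most
$$
C_L\big(\delta^{(\alpha-\eta)D}r^{-\alpha(D+\eta)}\big)^d
$$
points. Both nets are deterministic. On the event in (\ref{shell}), some pair $(x'',y'')$ of net points satisfies
$$
|B(x)+y-B(x'')-y''|\leq C_Lr^{\alpha-\eta}.
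$$
The density of $B(x)-B(x'')$ is at most $C\delta^{-\alpha d}$. So for each pair this has probability at most $C_Lr^{(\alpha-\eta)d}\delta^{-\alpha d}$. The union bound gives
$$
C_L(r/\delta)^\gamma\,r^{-\eta(1+\alpha d+d)}\,\delta^{-\eta Dd},
$$
and (\ref{shell}) follows from $r\leq\min(\delta,1)$.

By (\ref{eta}) we have $\gamma>4d\eta$. Letting $r\to0$ shows that $m(\delta)>0$ almost surely, for each $\delta$. For $\delta=2^{-j}\leq1$ and $r=\delta^{1+\nu}$, the bound (\ref{shell}) is summable in $j$, again by (\ref{eta}). So almost surely $m(2^{-j})\geq2^{-j/k'}$ for large $j$. Consequently there is almost surely some $c>0$ for which (\ref{sep}), with $\iota=B$, holds at our fixed $(x,y)$ for all $(x',y')$.

For each $c$, the set of triples $(B,x,y)$ with this property is closed in $C(K;\R^d)\times K^n$. By Fubini's theorem there is a realization $\iota$ with $|\iota|\leq\eta$ such that $\mu^{\otimes n}$-almost every $(x,y)\in K^n$ has the property for some $c>0$. Since $\mu^{\otimes n}(K^n)\geq1-n\eta$, we may take for $G$ the set of points that have it for one sufficiently small $c$. \hfill$\Box$

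\medskip
We also need Whitney's extension theorem \cite[Chapter VI, Theorem 4]{St}, in the case where all prescribed derivatives of positive order are zero.

\begin{lemma}\label{whitney}
Let $S\subset\R^d$ be compact and $1\leq k<k'$. If $\theta_0:S\to\R$ satisfies $|\theta_0(z)-\theta_0(z')|\leq C|z-z'|^{k'}$, then $\theta_0$ extends to a $C^k$ function on $\R^d$ with bounded gradient.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{hit}}: On the compact set $S=\{\iota(x)+y:(x,y)\in G\}$, define $\theta_0(\iota(x)+y)=x$. By (\ref{sep}), $\theta_0$ is well defined and satisfies the hypothesis of Lemma \ref{whitney}. Extend it to $\R^d$, and extend $\iota$ by zero outside $K$.

Put $\lambda_i=\sqrt{t_i-t_{i-1}}$. Let $\xi_i$ be the copy of $M^{a^*}(1)$ built from the rescaled increments of $W$ on $[t_{i-1},t_i]$. The $\xi_i$ are independent with law $\mu$. On $[0,t_1]$ use the rescaled control $a^*$, so that $X(t_1)=\lambda_1\xi_1$. For $i\geq2$, apply Lemma \ref{couple} on $[t_{i-1},t_i]$ to the rescaled $a^*$, with $z=\lambda_i\iota_{i-1}(\xi_1)$. Outside an event of probability at most $2\eta/(1-\kappa)$, this gives
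$$
X(t_i)-X(t_{i-1})=\lambda_i\big(\iota_{i-1}(\xi_1)+\xi_i\big).
$$
Define $\theta(z_2,\cdots,z_n)=\lambda_1\theta_0(z_2/\lambda_2,\cdots,z_n/\lambda_n)$. The equality in (\ref{graph}) holds whenever all the couplings succeed and $(\xi_1,\cdots,\xi_n)\in G$. This has probability at least $1-(n+1)\eta-2d\eta/(1-\kappa)$, which exceeds $\beta$ if $\eta$ was chosen small enough. \hfill$\Box$

\section{Near optimality below the threshold}

We return to Example \ref{ex}. It shows that below the threshold neither conclusion on the defect in Theorem \ref{mp} survives. We write $\partial\Psi$ for the Clarke subdifferential.

\begin{theorem}\label{fail}
Let $1\leq k<k_n$ and $\beta\in(0,1)$. In Example \ref{ex}, take $\theta$ and $a$ from Theorem \ref{hit}. Then Assumption \ref{a1} holds, $\Psi$ is of type $(n,k)$, and the optimal controls $\bar u^+$ and $\bar u^-$ have the following properties.
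\begin{enumerate}
\item[(i)] For each of them, $\Psi$ is not differentiable at $\bX$ with probability at least $\beta$, and
$$
\liminf_{\varepsilon\to0}\mathcal R(\nabla\Psi^\varepsilon(\bX))\geq\beta .
$$
\item[(ii)] For every Borel map $\zeta$ with $\zeta(x)\in\partial\Psi(x)$ for all $x$, at least one of them has $\mathcal R(\zeta(\bX))>0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}: The assumptions and the optimality were checked in Example \ref{ex}. By (\ref{graph}), $P(g(\bX)=0)\geq\beta$. Since $\nabla g\neq0$, $\Psi$ is not differentiable where $g=0$.

We have $\sum_i\partial_ig=1$ and $\sum_i\partial_iz=0$. Hence $\sum_i\partial_i\Psi=\sgn g-z$ almost everywhere, and
$$
\sum_i\partial_i\Psi^\varepsilon(x)=E\,\sgn g(x+\varepsilon\xi)-z(x).
$$
If $g(x)\neq0$, the expectation tends to $\sgn g(x)$. If $g(x)=0$, it tends to $E\,\sgn(\nabla g(x)\cdot\xi)=0$. Under $\bar u^\pm$ we have $E[z(\bX)|\F_n]=\lambda^\pm$. Bounded convergence therefore gives
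$$
E\sum_i\partial_i\Psi^\varepsilon(\bX)\longrightarrow\mp P(g(\bX)=0),
$$
and (i) follows from (\ref{exR}).

In (ii), $\zeta=(s-z)\nabla g-g\nabla z$, where $s$ is a Borel function with $|s|\leq1$ and $s=\sgn g$ on $\{g\neq0\}$. By (\ref{exR}), the defect at $\bar u^\pm$ is at least
$$
E\big[(1\mp s(\bX))1_{\{g(\bX)=0\}}\big].
$$
Suppose both defects vanish. Then on $\{g=0\}$ we have $s=1$ almost surely for the law of $\bX$ under $\bar u^+$, and $s=-1$ almost surely for its law under $\bar u^-$. These two laws are equivalent, because the first $n$ coordinates agree and the last increment is conditionally Gaussian with variance one. This contradicts $P(g(\bX)=0)>0$. \hfill$\Box$

\begin{remark}\rm
The optimal control in Theorem \ref{fail} is not unique. If random coefficients are allowed, adding the running cost $|u(t)-\bar u^+(t)|^2$ makes $\bar u^+$ the only optimal control and leaves its defect unchanged. The theorem does not contradict a nonsmooth principle in which the subgradient may depend on the optimal control: the choice $s=\lambda^\pm$ has zero defect.
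\end{remark}

\begin{remark}\rm
By Lemma \ref{range}, Theorem \ref{mp} applies whenever $k\geq1$ and $k>(n-1)(\kappa^{-2}-1)$. For any fixed $k\geq1$, Theorem \ref{fail} applies for every $\kappa<1$ once $n$ is large, and for $n=2$ once $\kappa$ is small. We do not settle the case $k=k_n$, nor the threshold for a vector-valued state.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AZ} S. N. Armstrong and O. Zeitouni, Local asymptotics for controlled martingales, Ann. Appl. Probab. 26 (2016), 1467--1494.

\bibitem{BGS} K. Bara\'nski, Y. Gutman and A. \'Spiewak, A probabilistic Takens theorem, Nonlinearity 33 (2020), 4940--4966.

\bibitem{B} A. Bensoussan, Lectures on stochastic control, in: Nonlinear Filtering and Stochastic Control, Lecture Notes in Math. 972, Springer, 1982, 1--62.

\bibitem{FK} E. B. Fabes and C. E. Kenig, Examples of singular parabolic measures and singular transition probability densities, Duke Math. J. 48 (1981), 845--856.

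\bibitem{GPZ} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, Localization for controlled random walks and martingales, Electron. Commun. Probab. 19 (2014).

\bibitem{HMP} Y. Hafsi, S. Mekkaoui and H. Pham, Stochastic maximum principle for McKean--Vlasov control with discrete path dependence, arXiv:2609.04588.

\bibitem{HS} M. Hochman and P. Shmerkin, Local entropy averages and projections of fractal measures, Ann. of Math. 175 (2012), 1001--1059.

\bibitem{HWZ} M. Hu, F. Wang and G. Zheng, Quasi-continuous random variables and processes under the $G$-expectation framework, Stochastic Process. Appl. 126 (2016), 2367--2387. Numbering as in arXiv:1410.3207.

\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin, Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces, Nonlinearity 12 (1999), 1263--1275.

\bibitem{M} C. Martini, On the marginal laws of one-dimensional stochastic integrals with uniformly elliptic integrand, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 35--43.

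\bibitem{St} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

\bibitem{Wh} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.

\bibitem{Yang} S. Yang, The necessary and sufficient conditions for stochastic differential systems with multi-time states cost functional, arXiv preprint, 2016.

\bibitem{Yo} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983), 495--515.

\bibitem{YC} Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
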